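\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{{\bf The Onset of Perfect Generalization in Oversized Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with differentiable activation function can learn a rule exactly from finitely many noise-free examples. We determine how many examples Gibbs learning at zero temperature needs when the student is larger than the teacher. Neither replicas nor a symmetry ansatz are used. For soft--committee machines with $N$ inputs, $K$ student units, $M\ge3$ teacher units and any fixed output weights that make the rule realizable, the critical number is $(K+M)N/2+{\cal O}(1)$. This is the arithmetic mean of the numbers of weights of student and teacher. The law holds even when the perfect students are isolated points of weight space, where counting dimensions would suggest $KN$. If the upper layers are adaptive too, the critical number drops to $MN+{\cal O}(1)$ for students of any depth, and no learning procedure can do better.
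\end{abstract}
\medskip

The statistical physics of learning describes how the performance of a network depends on the number of examples it has been trained on \cite{sst,engel}. A remarkable prediction of this theory concerns networks with a smooth input--output relation. In their replica symmetric treatment of large soft--committee machines, Ahr, Biehl and Urbanczik \cite{abu} found that error free training leads to {\sl perfect} generalization as soon as there are as many examples as weights. Student and teacher have the same size in that calculation, so it cannot tell us whose weights are being counted. In applications the size of the rule is unknown and the student is usually chosen much too large. Does it pay for all of its own weights, or only for those of the rule?

In this paper we show that for a committee with fixed output weights neither answer is right. Every superfluous weight costs half an example. In the units $\alpha=P/(KN)$ of \cite{abu}, where $P$ is the number of examples, perfect generalization sets in at
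\begin{equation}\label{alphac}
\alpha_c=\frac12\left(1+\frac MK\right).
\end{equation}
This is the value $1$ of \cite{abu} for matching networks, and it tends to $1/2$ for a very large student. The main tool is a bound on the probability density of the student's output error in terms of the determinant of the matrix of all overlaps. The same determinant governs the entropy, as shown in the Appendix of \cite{abu}, so energy and entropy can be compared for all configurations at once. We then show that adaptive upper layers remove the cost of the superfluous weights, at any depth.

Previous rigorous results on the free energy of committee machines concern Bayes optimal learning with matching networks, and they require noise when the outputs are continuous \cite{aubin}. Deep matching networks \cite{barbier} and students which differ from the teacher \cite{afanah,twofluid} have been treated by non-rigorous methods. Sufficient conditions for generalization are known in several forms. In an analytic model, a number of examples proportional to the number of student weights identifies the rule \cite{sontag}. For students drawn uniformly from the set of interpolating networks, Yoshida, Ishikawa and Imaizumi \cite{yoshida} replace this number by the codimension of the set of perfect students. Error bounds for randomly drawn interpolators with a narrow teacher are given in \cite{buzaglo} for discrete weights and in \cite{madhow} for continuous ones. To our knowledge, the threshold of Gibbs learning has not been located for an oversized network. We find that it can lie below the codimension by almost a factor of two. It agrees instead with twice Watanabe's learning coefficient \cite{watanabe}, a quantity introduced to describe noisy learning in the limit $P\to\infty$.

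We consider the networks
\begin{equation}\label{model}
\tau(\xi)=\sum_{j=1}^M b_j\,g(y_j),\qquad
\sigma(\xi)=\sum_{k=1}^K a_k\,g(x_k),\qquad
y_j=B_j\cdot\xi,\quad x_k=J_k\cdot\xi ,
\end{equation}
with $g(x)={\rm erf}(x/\sqrt2)$. All weight vectors are unit vectors in $\R^N$, which is the normalization of \cite{abu} up to a factor $\sqrt N$. We write
\[
n=K+M
\]
and assume $M\ge3$ and $N>n$. The $B_j$ are linearly independent. The output weights $a_k,b_j$ are fixed non-zero numbers, and the rule is assumed to be realizable: $\sigma\equiv\tau$ for some choice of the $J_k$. Three examples are
\begin{itemize}
\item[(A)] output weights that are all of equal magnitude, with $K-M\ge0$ even;
\item[(B)] the scaling of \cite{abu}, $a_k=1/\sqrt K$ and $b_j=1/\sqrt M$, with $K=L^2M$ for an integer $L$;
\item[(C)] averages, $a_k=1/K$ and $b_j=1/M$, with $K=LM$.
\end{itemize}

The inputs $\xi^1,\dots,\xi^P$ are independent standard Gaussian vectors. With $F=\sigma-\tau$, the generalization error is $\epsilon_g=\frac12\E_\xi F^2$ and the training energy is $H=\frac12\sum_{\nu=1}^PF(\xi^\nu)^2$. Let $\mu$ be the uniform distribution of the student vectors. For a set $\cal A$ of students put
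\[
Z({\cal A})=\int_{\cal A}d\mu\;e^{-\beta H},\qquad t=\beta^{-1/2}\le1 .
\]
The full partition function is $Z$. Thermal averages are denoted by $\langle\cdots\rangle$, and $\E$ is the quenched average over the training set, and over the teacher when it is random. We say that learning is {\sl perfect} if $\E\langle\epsilon_g\rangle\to0$ as $\beta\to\infty$ at fixed $N$ and $P$. A student with $H=0$ is an {\sl interpolator}. It is {\sl regular} if the derivative of $(\sigma(\xi^\nu))_{\nu\le P}$ with respect to the student vectors has rank $P$. Let $\Omega$ be the set of training sets which admit a regular interpolator. Unless stated otherwise, the constants $c,C>0$ may depend on everything except $t$ and the student vectors.

\begin{theorem}\label{main}
{\rm (a)} If $P\ge \frac12nN+\frac14n^4$, learning is perfect.

\noindent{\rm (b)} If $P\le\frac12nN-\frac12n^2$, learning is not perfect. More precisely, $\Pr(\Omega)>0$ and
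\begin{equation}\label{fail}
\lim_{e\downarrow0}\ \sup_{\beta\ge1}\ \E\left[\,{\bf 1}_\Omega\,\langle{\bf 1}\{\epsilon_g\le e\}\rangle\,\right]=0 .
\end{equation}
In case {\rm (A)} one has $\Pr(\Omega)=1$.
\end{theorem}

Case (C) shows that this is not a matter of counting equations. There a perfect student must place exactly $L$ units on each teacher vector, so there are only finitely many perfect students. We will see that for every $P\le K(N-n)$ there is a positive probability that the training set is also fitted by a manifold of wrong students, of dimension $K(N-1)-P$. Once $P$ exceeds the bound in (a), the Gibbs distribution ignores this manifold and condenses on the isolated points.

We begin with the energetic part of the argument. Let $\sf C$ be the $n\times n$ matrix of all overlaps among the student and teacher vectors. It is the covariance matrix of the fields $(x,y)$. Define
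\[
\delta=(\det{\sf C})^{1/n},\qquad \rho(\xi)=\prod_{j=1}^M|g''(y_j)| .
\]
The weight $\rho$ does not depend on the student, and $0<\rho\le1$ almost surely.

\begin{lemma}\label{density}
If $\delta>0$, the measure $I\mapsto\E_\xi[\rho\,{\bf 1}\{F\in I\}]$ on $\R$ has a density bounded by $A/\delta$. The constant $A$ depends only on $K$, $M$ and the output weights.
\end{lemma}

\begin{proof}
We have $|g''(x)|=\sqrt{2/\pi}\,|x|e^{-x^2/2}<1$. Hence each of the sets $\{|g''|\ge h\}$ and $\{h\le|g''|<2h\}$ consists of at most four bounded intervals, and the second has Gaussian measure at most $Ch$.

Fix $h\in\{\frac12,\frac14,\dots\}$ and $k_0\le K$. Restrict the measure to the event
\begin{equation}\label{cell}
h\le|g''(x_{k_0})|<2h,\qquad |g''(x_k)|\ge h\quad\mbox{for all }k\le K .
\end{equation}
These events cover almost all inputs. The Fourier transform of the restricted measure is
\[
\chi(\omega)=\E_\xi\prod_{k=1}^Kf_k(x_k)\prod_{j=1}^Mf_{K+j}(y_j).
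\]
Here $f_k$ is $e^{i\omega a_kg}$ times the indicator required by (\ref{cell}), and $f_{K+j}=|g''|\,e^{-i\omega b_jg}$.

Van der Corput's lemma \cite{stein} states that $|\int_Ie^{i\phi}|\le8/\sqrt\kappa$ if $\phi$ is real and $|\phi''|\ge\kappa$ on the interval $I$. Adding a linear function to $\phi$ does not affect this bound. The Fourier transforms of the student factors therefore satisfy $\|\hat f_k\|_\infty\le C(|\omega|h)^{-1/2}$. For the teacher factors we write $|g''|=\int_0^1{\bf 1}\{|g''|\ge s\}\,ds$ and obtain $\|\hat f_{K+j}\|_\infty\le C|\omega|^{-1/2}$. Inserting the Fourier representation of the Gaussian density gives
\[
|\chi(\omega)|=\left|\int\frac{d^nu}{(2\pi)^n}\,e^{-\frac12u^\top{\sf C}u}\prod_{l=1}^n\hat f_l(u_l)\right|
\le C\,h^{-K/2}\,(|\omega|\delta)^{-n/2}.
\]
We also have $|\chi|\le Ch$, by the condition on $x_{k_0}$. The two bounds cross at $\omega_0=h^{-(K+2)/n}/\delta$. Since $n>2$,
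\[
\int|\chi(\omega)|\,d\omega\le Ch\,\omega_0=C\,h^{(M-2)/n}/\delta .
\]
This bounds the density of the restricted measure. The sum over $k_0$ and $h$ converges because $M\ge3$.
\end{proof}

Put $W=\prod_\nu\rho(\xi^\nu)$. The examples are independent, so Lemma \ref{density} yields, for every set $\cal A$ that does not depend on them,
\begin{equation}\label{annealed}
\E\,[\,W Z({\cal A})\,]\le(\sqrt{2\pi}A\,t)^P\int_{\cal A}d\mu\;(\det{\sf C})^{-P/n}.
\end{equation}
The entropy enters through the distribution of the determinant. Orthogonalize the vectors one after the other, starting with the teacher. Then $\det{\sf C}$ is the determinant of the teacher overlaps times $K$ independent factors. The factor belonging to a vector with $i$ predecessors is its squared distance from their span. It has the Beta distribution with parameters $(N-i)/2$ and $i/2$, and its moment of order $-s$ is
\begin{equation}\label{beta}
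\frac{\Gamma(\frac{N-i}2-s)\,\Gamma(\frac N2)}{\Gamma(\frac{N-i}2)\,\Gamma(\frac N2-s)}\qquad\mbox{for } s<\frac{N-i}2 .
\end{equation}
As $i\le n-1$, we conclude that
\begin{equation}\label{finite}
\int d\mu\;\delta^{-P}<\infty\qquad\mbox{for }P<\tfrac12n(N-n+1).
\end{equation}
Thus, up to about $nN/2$ examples, no region of weight space contributes more than the order $t^P$ of an ordinary manifold of interpolators.

Next we show that the neighborhood of the perfect students is as large as (\ref{finite}) allows. If the unit vectors $w_l$ are distinct up to sign, the functions $g(w_l\cdot\xi)$ are linearly independent, and so are the functions $g'(w_l\cdot\xi)$. Indeed, along a generic line through the origin the latter are Gaussians of different widths. For a perfect student the $n$ vectors therefore fall into {\sl groups}, each lying on one axis, whose contributions to $F$ cancel separately. A group has at least two members, and at most one of them is a teacher vector.

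\begin{lemma}\label{volume}
The students with $|F(\xi)|\le Ct\,(|\xi|+|\xi|^2)$ for all $\xi$ have measure at least $c\,t^{\,n(N-1)/2}$.
\end{lemma}

\begin{proof}
Consider a group with $l$ members. Since $g$ is odd, we may absorb signs and write its contribution as $\sum_{i=1}^lc_i\,g(w_i\cdot\xi)$ with $\sum_ic_i=0$. Let $w_1$ be the teacher vector if there is one. Otherwise $w_1$ is left free. Require $|w_i-w_1|\le\sqrt t$ for $1<i<l$. Then $(w_i-w_1)\cdot w_1={\cal O}(t)$, so the point
\[
w_1-c_l^{-1}\sum_{1<i<l}c_i(w_i-w_1)
\]
lies within ${\cal O}(t)$ of the unit sphere. Require $w_l$ to be within $t$ of its projection on the sphere. Now $|\sum_ic_i(w_i-w_1)|\le Ct$ and $|w_i-w_1|^2\le Ct$ for all $i$, and Taylor's formula gives the required bound for this group. The conditions have probability at least
\[
c\,t^{(N-1)(l-2)/2}\;t^{N-1}=c\,t^{\,l(N-1)/2}.
\]
The groups are independent, and their sizes add up to $n$.
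\end{proof}

The exponent $1/2$ arises because coinciding units may spread over a distance $\sqrt t$. The same effect is known from overfitted mixture models \cite{rousseau}.

The exponents in (\ref{finite}) and Lemma \ref{volume} differ by an amount independent of $N$. A few more examples bridge this gap. We state this step for any analytic network with a compact weight space, because we will use it again.

\begin{lemma}\label{criterion}
Let $P_1\le d$, and suppose that
\begin{itemize}
\item[{\rm (i)}] $Z\ge c\,t^d$, with $c>0$ depending on the training set;
\item[{\rm (ii)}] the partition function $Z_1$ of the first $P_1$ examples is such that $Z_1/t^{P_1}$ is bounded in probability as $t\to0$;
\item[{\rm (iii)}] for every student and every straight line in input space, $F$ either vanishes on the line or has no zero of order greater than $m$ on it.
\end{itemize}
Then learning is perfect for $P>P_1+m(d-P_1)$.
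\end{lemma}

\begin{proof}
Fix $e,R>0$. Take a student with $\epsilon_g\ge e$ and an input with $|\xi|\le R$. There is a line through $\xi$ on which $F$ does not vanish identically. Some derivative of order $l\le m$ in this direction is non-zero at $\xi$, and it stays away from zero for nearby students and inputs. We use the sublevel set estimate: if $|f^{(l)}|\ge\kappa$ on an interval, with $l\ge1$, then the part of it where $|f|\le s$ has length at most $C_l(s/\kappa)^{1/l}$ \cite{ccw}. By compactness,
\[
\Pr(|\xi|\le R,\ |F(\xi)|\le s)\le Cs^{1/m}
\]
for all $s>0$ and all students with $\epsilon_g\ge e$. Hence $\E_\xi[{\bf 1}\{|\xi|\le R\}e^{-\beta F^2/2}]\le Ct^{1/m}$.

Average $Z(\epsilon_g\ge e)$ over the last $P-P_1$ examples, on the event that their norms are at most $R$. The result is at most $CZ_1t^{(P-P_1)/m}$. Since $R$ is arbitrary, (ii) shows that $Z(\epsilon_g\ge e)/t^d\to0$ in probability. By (i), the thermal probability of $\epsilon_g\ge e$ tends to zero in probability. As $\epsilon_g$ is bounded and $e$ is arbitrary, the claim follows.
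\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Take $d=n(N-1)/2$ and $P_1=\lfloor n(N-n)/2\rfloor$. Condition (i) follows from Lemma \ref{volume}. Condition (ii) follows from (\ref{annealed}) and (\ref{finite}), because $W$ is positive and independent of $t$. In the Appendix we verify (iii) with $m=n(n+1)/2$. Finally,
\[
m(d-P_1)\le\tfrac14(n^2+n)(n^2-n+1)=\tfrac14(n^4+n)<P-P_1 .
\]

(b) Near a regular interpolator the $P$ errors $F(\xi^\nu)$ can be used as coordinates. Hence $c_0=\inf_{t\le1}Z/t^P$ is positive on $\Omega$. For every $\kappa>0$, (\ref{annealed}) bounds the expectation in (\ref{fail}) by
\[
\Pr(\Omega,\ c_0W<\kappa)+\frac{(\sqrt{2\pi}A)^P}{\kappa}\int_{\epsilon_g\le e}d\mu\;\delta^{-P}.
\]
Almost every student has $\epsilon_g>0$, so by (\ref{finite}) the integral vanishes as $e\to0$. Letting $\kappa\to0$ afterwards proves (\ref{fail}).

It remains to find regular interpolators. Take any student with $\det{\sf C}>0$, and let $z$ run through a basis of the space orthogonal to all $n$ vectors. Moving $J_k$ in the direction $z$ changes $\sigma$ at the rate $a_kg'(x_k)\,z\cdot\xi$. These $K(N-n)$ functions are linearly independent on the set $\{F=0\}$. Indeed, on this set the $z\cdot\xi$ are arbitrary, and the $x_k$ can be varied freely near zero if $y_1$ is adjusted. For $P\le K(N-n)$ we can therefore choose $P$ inputs for which our student is a regular interpolator. By the implicit function theorem, an open set of training sets has a regular interpolator nearby. Realizability forces $K\ge M$, so the range of $P$ in (b) is covered.

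If a perfect student has $q$ groups, moving one student vector of each group orthogonally to all axes gives $q(N-q)$ linearly independent analytic functions on $\R^N$. This student is then a regular interpolator for almost every training set with $P\le q(N-q)$. In case (A) we can take $q=n/2$.
\end{proof}

In case (B) the last argument applies with $q=M+(K-LM)/2$. For large $L$ it gives $\Pr(\Omega)=1$ on all but a fraction ${\cal O}(1/L)$ of the range in (b).

The two lemmas also identify the threshold geometrically. The learning coefficient $\lambda$ is defined by $\mu(\epsilon_g\le t^2)=t^{2\lambda+o(1)}$ \cite{watanabe}. Lemma \ref{density} and Chebyshev's inequality give $\E_\xi\rho\le2As/\delta+2\epsilon_g/s^2$ for all $s>0$, and hence $\epsilon_g\ge c\,\delta^2$. Together with (\ref{finite}) and Lemma \ref{volume} this shows that
\[
\tfrac12n(N-n+1)\le2\lambda\le\tfrac12n(N-1).
\]
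The critical number of examples is thus $2\lambda$, up to a term independent of $N$.

Theorem \ref{main} holds at finite $N$ and says nothing about the size of the error below the threshold. For the standard committee (A) we now show that it does not vanish in the thermodynamic limit, however the temperature is sent to zero.

\begin{theorem}\label{typical}
In case {\rm (A)}, let the teacher vectors be independent and uniform. Fix $K$, $M$ and the output weights, and let $N\to\infty$ with $P/(KN)\to\alpha$, where $0<\alpha<\alpha_c$. Then there is $e>0$, independent of $N$, such that
\[
\lim_{N\to\infty}\ \sup_{\beta\ge1}\ \E\langle{\bf 1}\{\epsilon_g\le e\}\rangle=0 .
\]
\end{theorem}

\begin{proof}
In this proof no constant depends on $N$ or $t$. Collect the teacher vectors and $(K-M)/2$ student vectors in a family $U$, and the other $n/2$ student vectors in a family $U'$. After changes of sign, the vector of errors $F(\xi^\nu)$ takes the form $\Phi(U')-\Phi(U)$, where $U$ and $U'$ are independent and identically distributed.

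The components of $\Phi$ are bounded, so its range is covered by $(C/t)^P$ disjoint cubes of side $t$. Call a cube light if $\Phi(U')$ falls into it with probability below $(t/2C)^P$. Then $\Phi(U)$ falls into a light cube with probability at most $2^{-P}$. For all teachers outside a set of probability $2^{1-P}$, it avoids the light cubes for at least half of the choices of the student vectors in $U$. For these teachers
\[
Z\ge\tfrac12\,(t/2C)^Pe^{-P/2}.
\]
Moreover, $\ln\rho$ has a bounded second moment. Hence $WZ\ge(ct)^P$ with probability tending to one.

Choose $\theta>0$ with $(1+\theta)\alpha<\alpha_c$. For a random teacher, (\ref{beta}) applies to all factors of the determinant, and it shows that the average of $\delta^{-(1+\theta)P}$ over teacher and student stays bounded. By (\ref{annealed}),
\[
\E\,[\,WZ(\delta\le\delta_0)\,]\le C\,(\sqrt{2\pi}A\,t\,\delta_0^{\theta})^P .
\]
For a small constant $\delta_0$, Markov's inequality now shows that the thermal probability of $\delta\le\delta_0$ tends to zero, uniformly in $t$. Finally, $\epsilon_g$ is a continuous function of $\sf C$ which does not involve $N$. It is positive on the compact set of overlap matrices with $\delta\ge\delta_0$, and we take $e$ below its minimum there.
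\end{proof}

So far the student has had no means of switching a unit off. We now make the upper layers adaptive and allow any depth:
\begin{equation}\label{deep}
\sigma(\xi)=\varphi(x_1,\dots,x_K;\vartheta),\qquad\tau(\xi)=\psi(y_1,\dots,y_M).
\end{equation}
Here $\varphi$ is an arbitrary feedforward network of erf or tanh units with a linear output. Its weights and biases $\vartheta$ are uniformly distributed in a box in $\R^p$, and they are trained together with the $J_k$. We assume that $\varphi(x;\vartheta_0)=\psi(x_1,\dots,x_M)$ for some $\vartheta_0$ in the box. We also assume that the $M$ partial derivatives of $\psi$ are linearly independent, so that the rule really depends on $M$ directions. The teacher vectors are independent and uniform, and any $M\ge1$ is allowed.

\begin{theorem}\label{adaptive}
There is a constant $C_\varphi$, independent of $N$, such that learning in the model {\rm(\ref{deep})} is perfect for $P\ge MN+C_\varphi$. For $P<MN-M^2$, every learning procedure has a non-zero generalization error almost surely.
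\end{theorem}

\begin{proof}
Let $P_1=M(N-M)$ and consider the map from the teacher vectors to the first $P_1$ outputs. Choose $M$ values of $y$ at which the gradients of $\psi$ are linearly independent. For each of them take $N-M$ inputs which have these fields and whose components orthogonal to the teacher vectors form a basis. For these inputs the map has rank $P_1$. By analyticity it has rank $P_1$ for almost all teachers and inputs. Given the inputs, the vector $Y$ of teacher outputs therefore has a density on $\R^{P_1}$.

Let $\pi$ be the distribution of the corresponding student outputs before training, so that $Z_1=\int e^{-|Y-Y'|^2/2t^2}d\pi(Y')$. Then $\sup_tZ_1/t^{P_1}$ is at most a constant times the Hardy--Littlewood maximal function of $\pi$ at $Y$. The maximal function of a finite measure is finite Lebesgue almost everywhere \cite{stein}. This gives condition (ii) of Lemma \ref{criterion} for almost every teacher.

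Condition (i) holds with $d=M(N-1)+p$: take $\vartheta$ within $t$ of $\vartheta_0$ and $J_j$ within $t$ of $B_j$ for $j\le M$, and leave the other vectors free. Condition (iii) holds with an $m$ that depends only on the architecture of $\varphi$, see the Appendix. Since $d-P_1=M(M-1)+p$, the first claim follows.

For $P<P_1$ the map from teachers to outputs has rank $P$ almost everywhere. By the coarea formula, the distribution of the teacher given the training set has a density on a manifold of dimension $M(N-1)-P>M(M-1)$. All teachers which compute one given function span the same subspace, namely the span of its gradients. They lie in a manifold of dimension $M(M-1)$, so they have conditional probability zero.
\end{proof}

Finally we turn to wide networks. The regime considered in \cite{abu} is $1\ll K\ll N$, whereas the term $n^4$ in Theorem \ref{main} is negligible only for $K^3\ll N$. The next result has an error term which does not involve the width at all. It concerns the two-layer student (\ref{model}) with output weights drawn, independently of the $J_k$, from any distribution of compact support. This includes fixed as well as adaptive output weights.

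\begin{theorem}\label{wide}
Let $K$ be arbitrary. Suppose that $Z\ge c\,t^d$, with $c>0$ depending on the training set. If
\[
P_0>d+N+3k^2+3k\sqrt N,\qquad k=\lceil P_0/N\rceil\le N,
\]
then learning is perfect for all $P\ge P_0$.
\end{theorem}

\begin{proof}
We show in the Appendix that, almost surely, the derivative of the first $P_0$ outputs with respect to the $J_k$ has rank at least $r_0=P_0-N-3k^2-3k\sqrt N$ at {\sl every} interpolator with $\epsilon_g>0$. Near such a student, at least $r_0$ errors can be used as coordinates for the $J_k$, uniformly in nearby output weights. A small neighborhood therefore contributes ${\cal O}(t^{r_0})$ to $Z$. Near a student with $H>0$ the contribution is exponentially small in $\beta$. By compactness, $Z(\epsilon_g\ge e)={\cal O}(t^{r_0})=o(Z)$ for every $e>0$.
\end{proof}

For fixed output weights $d=n(N-1)/2$. Together with Theorem \ref{main}(b), this establishes (\ref{alphac}) throughout the regime $1\ll K\ll N$. For output weights that are uniform in a box containing $(b_1,\dots,b_M,0,\dots,0)$ one can take $d=M(N-1)+K$. If $1\ll M\ll N$, the critical number of examples for a random teacher is then $(1+o(1))MN$ for every width $M\le K\ll MN$, the lower bound being that of Theorem \ref{adaptive}. Such a student may have far more hidden units than inputs.

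In summary, we have located the onset of perfect generalization for Gibbs learning in networks which are larger than the rule. The coincidence with the number of weights found in \cite{abu} is the special case $K=M$ of two different laws. With fixed output weights the threshold is the mean of the sizes of student and teacher. With adaptive upper layers it is the size of the teacher. In both cases it is set by the volume of the nearly perfect students, and it can be reached long before the examples exclude the wrong ones.

Our results do not give the height of the learning curve below the threshold, and the constant in Theorem \ref{typical} depends on $K$. For general output weights, failure in the whole range of Theorem \ref{main}(b) is proved only with positive probability. The normalization of the student vectors is used in an essential way. All statements concern equilibrium, and they do not bound the time which a training algorithm needs to reach it.

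\bigskip
\noindent{\large\bf Appendix}
\medskip

\noindent
We first bound the order of the zeros of $F$ along a line with coordinate $s$. For the committee (\ref{model}), either $F$ is constant on the line or
\[
F'(s)=\sum_{i=1}^l\gamma_i\,e^{q_i(s)},\qquad l\le n,\quad\gamma_i\ne0,
\]
with distinct polynomials $q_i$ of degree at most two and without constant term. These exponentials are linearly independent, as one sees by comparing their growth. Their Wronskian is therefore $\exp(\sum_iq_i)$ times a non-zero polynomial, whose degree is at most $l(l-1)/2$. Replacing one of the functions by $F'$ multiplies the Wronskian by a non-zero constant. Hence a zero of $F'$ of order $j$ is a zero of the Wronskian of order at least $j-l+1$. It follows that no zero of $F$ has order greater than $l(l+1)/2\le n(n+1)/2$.

For the model (\ref{deep}) we use a standard ascending chain argument; explicit bounds of this type can be found in \cite{gabrielov}. Take as variables the upper weights, the fields $x_k,y_j$ and their slopes along the line, and for each unit of student and teacher its input, its output and the derivative of its activation function. Differentiation with respect to $s$ acts on polynomials in these finitely many variables as a derivation $D$ which does not depend on $N$, and $F$ is such a polynomial. By Hilbert's basis theorem there is an $m$ such that all $D^jF$ lie in the ideal generated by $F,DF,\dots,D^mF$. At a zero of order greater than $m$ all derivatives vanish, so $F$ vanishes on the line.

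We now prove the rank bound used in Theorem \ref{wide}, considering only the first $P_0$ examples. We need the following principle.
\begin{quote}
Let a family of subsets of $\R^N$, each of codimension at least $\gamma>0$, depend on parameters from a set of dimension at most $p$. Then almost surely no member of the family contains more than $p/\gamma$ of the inputs.
\end{quote}
Indeed, the tuples consisting of a parameter and $l$ points of the corresponding set form a set of dimension at most $p+l(N-\gamma)$. If $l\gamma>p$, its projection to $\R^{lN}$ has measure zero. All our families are defined by analytic functions and linear algebra. After restricting the inputs to a ball they are globally subanalytic, and for such sets these rules for the dimensions of fibers and projections are valid \cite{dries}.

Merging parallel units, write a wrong interpolator as $\sum_{l=1}^{k'}c_l\,g(w_l\cdot\xi)$, with $c_l\ne0$ and the $w_l$ distinct up to sign. It has $k'N$ parameters and agrees with $\tau$ on a set of codimension at least one. By the principle, $k'N\ge P_0$, so $k'\ge k$. Keep $w_1,\dots,w_k$. Each of these directions carries a student unit with non-zero output weight. Let $V$ be their span and $v=\dim V$, and put
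\[
G(\xi)=\big(g'(w_l\cdot\xi)\big)_{l\le k}\in\R^k,\qquad z(\xi)=\mbox{the projection of $\xi$ on }V^\perp .
\]
Moving these $k$ units in the directions of $V^\perp$ shows that the rank is at least the dimension of
\[
E={\rm span}\{G(\xi^\nu)\otimes z(\xi^\nu):\nu\le P_0\}\subset\R^k\otimes V^\perp .
\]

Let $S\subset\R^k$ be a subspace of the largest possible dimension $j$ such that
\begin{equation}\label{maximal}
\dim\big(E\cap(S\otimes V^\perp)\big)\ge j\,(N-v-\sqrt N).
\end{equation}
The zero subspace qualifies, so $S$ exists. For $G\notin S$, the space $\{z:G\otimes z\in E+S\otimes V^\perp\}$ has codimension greater than $\sqrt N$ in $V^\perp$. Otherwise (\ref{maximal}) would also hold for $S+\R G$, because the dimension of this space is the amount by which the left hand side increases.

Let $r=\dim E-\dim(E\cap(S\otimes V^\perp))$, and select $r$ examples whose vectors $G\otimes z$ span $E$ modulo $S\otimes V^\perp$. Every other example belongs to one of the sets
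\[
Y_1=\{\xi:G(\xi)\in S\},\qquad
Y_2=\{\xi:G(\xi)\notin S,\ \ G(\xi)\otimes z(\xi)\in E+S\otimes V^\perp\}.
\]

Since $G$ depends only on the projection of $\xi$ on $V$, the set $Y_2$ has codimension greater than $\sqrt N$. Once the selected examples are fixed, it is determined by the $w_l$ and $S$, that is, by at most $kN+k^2$ parameters. We apply the principle to the remaining examples, for each of the finitely many possible selections. At most $2k\sqrt N$ of them lie in $Y_2$.

If $j<k$, the set $Y_1$ has codimension at least one, because the components of $G$ are linearly independent. It also has codimension at least $v-j$, because $G$ is finite-to-one on $V$. For given $v$, the $w_l$ and $S$ depend on at most $vN+2k^2$ parameters. The number of examples in $Y_1$ is therefore at most
\[
\frac{vN+2k^2}{\max(1,v-j)}\le(j+1)N+2k^2 .
\]
For $j=k$ the last bound holds trivially, since $P_0\le kN$.

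Altogether $P_0\le r+(j+1)N+2k^2+2k\sqrt N$. With (\ref{maximal}) and $j,v\le k$ we obtain
\[
\dim E\ge r+jN-k^2-k\sqrt N\ge P_0-N-3k^2-3k\sqrt N ,
\]
which is the required bound.

\begin{thebibliography}{99}

\bibitem{sst} H.S. Seung, H. Sompolinsky and N. Tishby, Phys. Rev. A {\bf 45}, 6056 (1992).

\bibitem{engel} A. Engel and C. Van den Broeck, {\sl Statistical Mechanics of Learning} (Cambridge University Press, 2001).

\bibitem{abu} M. Ahr, M. Biehl and R. Urbanczik, {\sl Statistical physics and practical training of soft-committee machines}, Eur. Phys. J. B {\bf 10}, 583 (1999), cond-mat/9812197.

\bibitem{aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborov\'a, {\sl The committee machine: Computational to statistical gaps in learning a two-layers neural network}, arXiv:1806.05451.

\bibitem{barbier} J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk, {\sl Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation}, arXiv:2510.24616.

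\bibitem{afanah} A. Afanah and B. Rosenow, {\sl Unified description of learning dynamics in the soft committee machine from finite to ultra-wide regimes}, arXiv:2512.16556.

\bibitem{twofluid} {\sl Two-fluid kernel renormalization: Condensation of hidden units in Bayesian neural networks}, arXiv:2612.35680.

\bibitem{sontag} E.D. Sontag, {\sl For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci. {\bf 12}, 553 (2002).

\bibitem{yoshida} N. Yoshida, I. Ishikawa and M. Imaizumi, {\sl Zero generalization error theorem for random interpolators via algebraic geometry}, preprint (2025).

\bibitem{buzaglo} G. Buzaglo, I. Harel, M.S. Nacson, A. Brutzkus, N. Srebro and D. Soudry, {\sl How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers}, Proc. ICML (2024).

\bibitem{madhow} S. Madhow and Y.-X. Wang, {\sl ``Deep lifts'': Neural networks can generalize even with the dumbest optimizer}, arXiv:2610.23009.

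\bibitem{watanabe} S. Watanabe, {\sl Algebraic Geometry and Statistical Learning Theory} (Cambridge University Press, 2009).

\bibitem{stein} E.M. Stein, {\sl Harmonic Analysis} (Princeton University Press, 1993), Chapters I and VIII.

\bibitem{rousseau} J. Rousseau and K. Mengersen, J. R. Stat. Soc. B {\bf 73}, 689 (2011).

\bibitem{ccw} A. Carbery, M. Christ and J. Wright, J. Amer. Math. Soc. {\bf 12}, 981 (1999).

\bibitem{gabrielov} A. Gabrielov, Selecta Math. (N.S.) {\bf 1}, 113 (1995).

\bibitem{dries} L. van den Dries and C. Miller, Duke Math. J. {\bf 84}, 497 (1996).

\end{thebibliography}

\end{document}
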